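# Random Logic Programs: Sensitivity and Polynomial Degree in the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a phase transition for hardness in the linear model of random negative two-literal programs, with $n$ atoms and about $cn$ rules for a fixed $c$. Hardness is measured by the degree of mean-square polynomial approximations and by the size of bounded-depth circuits. For $c\le e$, the neighbourhoods of short cycles decide consistency with arbitrarily small error. For $c>e$, deleting one random rule changes consistency with probability bounded away from zero, and we determine the limiting Fourier spectrum of consistency. Polynomials begin to outperform short cycles exactly at degree $(\theta(c)+o(1))n$, for an explicit function $\theta$. The same degree is the sharp threshold for approximating the number of answer sets with vanishing error. The curve $\theta$ is easy-hard-easy, with a single peak near $c=11.8$. Circuits of fixed depth $d$ and size $\exp(o(n^{1/d}))$ are asymptotically no more accurate than short cycles.

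## 1 Introduction

Random instances of NP-complete problems are a standard means of locating computational difficulty (Mitchell et al. 1992). The best understood example is random SAT, whose satisfiability threshold has recently been shown to exist and been determined (Carenini 2026; Achlioptas and Vorobyev 2026). That theory rests on monotonicity: as clauses are added, satisfiability changes only once.

Answer set programming (ASP) is nonmonotonic, and much less is known about its random instances. Zhao and Lin (2003) studied them experimentally. Namasivayam and Truszczyński (2009) observed an easy-hard-easy pattern for solvers on negative two-literal programs. Wang, Wen and Mu (2015) introduced the *linear model* of such programs and proved that the expected number of answer sets tends to a constant. They also proposed a heuristic for predicting consistency, and asked for a study of phase transitions for hardness. Wen et al. (2016) treated consistency for programs with quadratically many rules. The linear model now serves as a benchmark for learned solvers (Eiter et al. 2026).

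The closest work to ours is that of Marcus, Turner, Bunin and Derrida (2026) on fixed points of sparse Boolean networks. Their inhibitory network is a case of the linear model. They compute the first two moments of the number of fixed points and show that fixed points form clusters generated by short cycles. They also obtain the distribution of their number in the low-density phase.

These results describe one random program. We study two programs that differ in a bounded number of rules. Their joint behaviour measures how nonmonotonic random ASP is, and it determines what polynomials can compute. Our contributions are as follows, where $c$ is the density of rules.

1. For $c>e$ we find the limiting mean-square error of the best polynomial of degree $\delta n$, for consistency and for the number of answer sets, away from the jump points (Theorem 1). Both errors are step functions of $\delta$. The first step occurs at an explicit value $\theta(c)$, which traces an easy-hard-easy curve.
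2. For $c>e$, a constant expected fraction of the rules are individually decisive for consistency. This is the largest possible order. For $c\le e$ the fraction tends to zero.
3. For $c>e$ we find the best limiting accuracy of predictors that rarely change their answer when one random rule is deleted (Theorem 2). These include all monotone tests and all circuits of fixed depth $d$ and size $\exp(o(n^{1/d}))$. We also show that search procedures of low average sensitivity cannot come close to an answer set.

The lower bounds are unconditional, but they concern these models of computation. They do not bound the running time of arbitrary algorithms or of conflict-driven solvers.

We use several known ideas.

- Reading a Fourier spectrum from the response to noise follows Benjamini et al. (1999) and Garban et al. (2010). For polynomial error as a measure of hardness, see Schramm and Wein (2022).
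- The multinomial count of fixed points is used by Samuelsson and Troein (2003) and Marcus et al. (2026). Our result for $c\le e$ is a rigorous form of the latter's picture.
- Conditioning on short cycles is due to Robinson and Wormald (1994).
- The tree recursion (4) below is of the kind studied by Aldous and Bandyopadhyay (2005) and Jacka and Sheehan (2008). Its threshold $e$ appears in Holroyd and Martin (2021).
- The argument for search is an overlap-gap argument (Gamarnik 2021), with positive correlation used as in Huang and Sellke (2025).

Section 2 fixes notation. Section 3 states and proves the theorems, Section 4 describes the curve $\theta$, and Section 5 concludes. The counting arguments are in the Appendix.

## 2 Answer Sets, Two-Literal Programs and Predictors

A *negative two-literal program* $P$ on a set $A_n$ of $n$ atoms consists of rules $a\leftarrow\mathit{not}\ b$. A rule is *pure* if $a\ne b$, and is a *contradiction rule* otherwise. We draw it as an arc $a\to b$, and call $b$ an *input* of $a$ and $a$ a *reader* of $b$.

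Encode $S\subseteq A_n$ by the vector $x$ with $x_a=1$ iff $a\notin S$. The reduct of $P$ (Gelfond and Lifschitz 1988) consists of facts, so $S$ is an answer set iff
$$x_a=\prod_{b:\,a\to b}(1-x_b)\qquad\text{for all }a\in A_n. \tag{1}$$
Write $\mathsf{AS}(P)$ for the set of solutions, $Z=|\mathsf{AS}(P)|$, and $f=\mathbf 1[Z=0]$ for the indicator of inconsistency.

**Definition 1 (Linear model).** Fix $c=c_1>0$ and $c_2\ge0$. Each pure rule is present with probability $c/n$ and each contradiction rule with probability $c_2/n$, independently.

Limits are taken as $n\to\infty$ unless stated otherwise. Let $\lambda>0$ solve $\lambda e^\lambda=c$, and let $\beta$ be the least positive solution of $\beta e^{-\beta}=\lambda e^{-\lambda}$. Then $\beta=\lambda$ for $c\le e$, and $\beta<1<\lambda$ for $c>e$. Put
$$\rho=e^{-\lambda}=\frac{\lambda}{c},\qquad \zeta=\frac{e^{(c-c_2)\rho}}{1+\lambda},\qquad \theta=2\rho(\lambda-\beta). \tag{2}$$
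The theorem of Wang, Wen and Mu says that $E[Z]\to\zeta$.

**Definition 2.** Let $h$ be a real function of programs.

- $\operatorname{err}(h,D)$ is the minimum of $E[(h-p)^2]$ over polynomials $p$ of degree at most $D$ in the $n^2$ rule indicators.
- The *sensitivity* $\operatorname{sens}(h)$ is the expected number of rules of $P$ whose deletion changes $h(P)$.

Let $H_R(P)$ consist of all arcs with an end at undirected distance less than $R$ from a directed cycle of length at most $R$. A *local predictor* is a bounded function of the isomorphism type of $H_R(P)$. Neither the function nor $R$ may depend on $n$.

The following facts are standard. Proofs are given in the Appendix.

**Proposition 1.** *A local predictor has sensitivity $O(1)$. A monotone Boolean function has sensitivity $O(\sqrt n)$. An unbounded fan-in AND/OR circuit over literals, of fixed depth $d$ and size $S$, has sensitivity $O(\log^d(S+n))$.*

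## 3 Random Programs and Their Hardness

The main result uses a finite random variable $\Lambda\ge0$ and constants $\theta=\theta_1\le\theta_2\le\dots\le2c$. They depend only on $c$ and $c_2$, and are defined in (8) and (9). Put
$$w_j=\frac{E[e^{-2\Lambda}\Lambda^j]}{j!}\qquad(j\ge0).$$

**Theorem 1.** *Let $c>e$. Then every $w_j$ is positive. Suppose $D_n\to\infty$ and $D_n/n\to\delta\in[0,\infty)$.*

1. *If $\delta\notin\{\theta_1,\theta_2,\dots\}$, then $\operatorname{err}(f,D_n)\to\sum_{j\ge1:\ \theta_j>\delta}w_j$.*
2. *$\operatorname{err}(Z,D_n)$ tends to $\zeta/(1-\beta^2)$ if $\delta<\theta$, and to $0$ if $\delta>\theta$.*
3. *For $\delta<\theta$, each of these limits is the infimum of the limiting mean-square errors of local predictors.*
4. *$\operatorname{sens}(f)/n\to\sum_{j\ge1}w_j\theta_j>0$.*

Thus nothing is gained by raising the degree from a slowly growing function of $n$ to $(\theta-\varepsilon)n$. At degree $(\theta+\varepsilon)n$ the number of answer sets is recovered. The next theorem gives the easy phase and the consequences for predicting consistency and for search.

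**Theorem 2.**

1. *Let $c\le e$. For every $\varepsilon>0$, some Boolean local predictor, computable by depth-three circuits of polynomial size, decides consistency with error probability at most $\varepsilon+o(1)$. Moreover $\operatorname{sens}(f)=o(n)$, and $\operatorname{err}(f,D_n)\to0$ whenever $D_n\to\infty$. For $c<e$ also $\operatorname{err}(Z,D_n)\to0$.*
2. *Let $c>e$, and let $g_n$ be Boolean functions with $\operatorname{sens}(g_n)=o(n)$. Then*
$$\liminf\Pr(g_n\ne f)\ \ge\ E[\min(e^{-\Lambda},1-e^{-\Lambda})]>0,$$
*and local predictors come arbitrarily close to this bound.*
3. *Let $c>e$. Let $\mathcal A_n$ map programs to $\{0,1\}^n$, and suppose that the average sensitivity of its $n$ output bits is $o(n)$. Then the probability that $\mathcal A_n(P)$ is within Hamming distance $(\lambda-\beta)n/(3c)$ of an answer set tends to zero.*

By Proposition 1, parts 2 and 3 apply to circuits of fixed depth $d$ and size $\exp(o(n^{1/d}))$. Part 2 also applies to testing the satisfiability of any rule-by-rule translation into classical logic, because that test is monotone. Part 3 applies whenever the output at an atom depends only on rules within distance $o(\log n)$.

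We first outline the proof. For fixed $s\ge0$, obtain $P^s$ from $P$ by resampling each rule indicator independently with probability $1-e^{-s/n}$. About $cs$ rules are deleted and $cs$ are added. A function $h$ has a *spectral measure* $\varsigma_h$, which places its Fourier weight of degree $D$ at the point $D/n$. It satisfies
$$\operatorname{err}(h,D)=\varsigma_h\big((D/n,\infty)\big),\qquad E[h(P)h(P^s)]=\int e^{-su}\,d\varsigma_h(u). \tag{3}$$
We compute the limit of the second expression for $h=Z$ and $h=f$, and then invert the Laplace transform. For $f$, we count clusters of answer sets of $P$ and $P^s$ together. Their number is asymptotically Poisson, given the neighbourhoods of the short cycles and of the changed rules.

### 3.1 The limiting structure

We call $P$ and $P^s$ the two *sides*. An arc belonging to just one side is *marked* with that side. A *seed* is a marked arc or a directed cycle of length at most $R$ in $P\cup P^s$. Let $G_R$ consist of all arcs with an end at undirected distance less than $R$ from a seed. For $s=0$ this is $H_R(P)$.

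Define an infinite random digraph $\mathcal G$ from the following independent ingredients.

- For each $\ell\ge1$ take $\mathrm{Po}(\gamma_\ell)$ directed $\ell$-cycles, where $\gamma_1=c_2$ and $\gamma_\ell=c^\ell/\ell$ for $\ell\ge2$.
- For each side take $\mathrm{Po}(cs)$ marked arcs. All these cycles and arcs are disjoint.
- From each of their vertices grow a tree in which every vertex has $\mathrm{Po}(c)$ child inputs and $\mathrm{Po}(c)$ child readers.

The usual subgraph counts show that $G_R$ converges in distribution to the corresponding part of $\mathcal G$.

For each vertex $v$ of $\mathcal G$ put $m_v^{(0)}=\rho$ and $m_v^{(t+1)}=\prod_u(1-m_u^{(t)})$, where $u$ runs over the child inputs of $v$. The recursion is multilinear and $e^{-c\rho}=\rho$, so $m_v^{(t)}$ is a bounded martingale. Its limit satisfies
$$m_v=\prod_u(1-m_u). \tag{4}$$
All $m_v$ have the law of a single variable $m$. Let $\mu_j=E[m^j]$, so that $\mu_1=\rho$. The second moments of the martingale follow the iteration $q\mapsto\rho^2e^{cq}$ from $q=\rho^2$, and increase to its least fixed point. Hence
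$$\mu_2=\beta/c. \tag{5}$$
So $m\in\{0,1\}$ almost surely if $c\le e$, while $\Pr(0<m<1)>0$ if $c>e$.

Now fix $\mathcal G$ and a side, and cut a component at depth $R$. For each vertex $v$ at depth $R$, multiply the right side of its equation (1) by an independent Bernoulli$(m_v)$ bit. Give each $0/1$ labelling a weight equal to the probability that it solves the resulting equations. By (4), these weights are consistent as $R$ grows. They therefore define a measure on the solutions of the whole component.

The component of a marked arc is acyclic, so its measure has mass $1$. For a cycle $C$, let $y_a$ be the product of $1-x_u$ over the child inputs $u$ of $a$. The boundary bits determine the $y_a$ for $a\in C$, and these are independent Bernoulli$(m_a)$ variables. If some $y_a$ is $0$, there is one solution. Otherwise there are two solutions if $|C|$ is even and none if it is odd. The mass is therefore
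$$z_C=1+(-1)^{|C|}\prod_{a\in C}m_a.$$
Let $\langle\cdot\rangle$ denote averaging under the product of the normalised measures. A term multiplied by a zero mass is read as zero.

Define the martingale
$$W_R=\zeta\,\frac{\prod_{|C|\le R}z_C}{E\prod_{|C|\le R}z_C}.$$
The product formula for Poisson processes gives
$$E[W_R^k]=\zeta^k\exp\Big(\sum_{\ell\le R}\gamma_\ell\sum_{j=2}^k\binom kj\big((-1)^j\mu_j\big)^\ell\Big). \tag{6}$$
If $c\ne e$, then $c\mu_j\le\beta<1$ for $j\ge2$. So $W_R$ converges in every $L^k$ to a limit $W$, and
$$E[W^k]=\prod_{j=1}^k\kappa\big((-1)^j\mu_j\big)^{\binom kj},\qquad \kappa(u)=\frac{e^{(c_2-c)u}}{1-cu}. \tag{7}$$
Here we used $\zeta=\kappa(-\rho)$.

For a solution $x$ on the cycle components, let $b(x)\in[1,\infty]$ count the solutions that differ from $x$ at finitely many vertices. Set
$$\Lambda=W\langle1/b\rangle. \tag{8}$$

Finally, take a Galton–Watson tree with $\mathrm{Po}(c)$ offspring. Attach independent copies of $m$ to its vertices, and open each vertex independently with the attached probability. Let $\psi$ be the probability, given the tree and the attached values, that an infinite open path starts at the root. With a further independent copy $m'$ of $m$, set
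$$\xi=m'\psi,\qquad\theta_j=2c\,E[1-(1-\xi)^j]\quad(j\ge0). \tag{9}$$
Unconditionally, the root is open with probability $\rho$, and its open descendants form a $\mathrm{Po}(\lambda)$ branching process. This process dies out with probability $\beta/\lambda$. Hence $E[\xi]=\rho^2(1-\beta/\lambda)$ and $\theta_1=\theta$.

### 3.2 Answer sets of two nearby programs

Let $\mathcal U$ be the disjoint union of $\mathsf{AS}(P)$ and $\mathsf{AS}(P^s)$. For $c>e$, call two vectors *far* if their Hamming distance is at least $(\lambda-\beta)n/c$, and *near* otherwise. For $c\le e$, all pairs are near. A tuple is far if its members are pairwise far. The next two propositions are proved in the Appendix.

**Proposition 2.** *Suppose $c>e$ or $k=1$. Prescribe a side for each of $x^1,\dots,x^k$. Let $F$ be a bounded isomorphism-invariant function of $G_R$ labelled by these vectors. Then, summing over far tuples of answer sets on the prescribed sides,*
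$$E\sum F\ \longrightarrow\ E[W^k\langle F\rangle].$$
*Here $\langle F\rangle$ uses $k$ independent samples on the prescribed sides. For $c=e$, replace $W$ by $W_R$.*

**Proposition 3.** *Suppose $c>e$, or else $c<e$ and $k=1$. Let $T_k(r)$ count the tuples in $\mathcal U^{k+1}$ whose first $k$ members are pairwise far and whose last two members are near, at distance at least $r$. Then $E[T_k(0)]=O(1)$ and*
$$\lim_{r\to\infty}\limsup_nE[T_k(r)]=0.$$
*The expected number of near pairs in $\mathsf{AS}(P)\times\mathsf{AS}(P^s)$ tends to $\zeta e^{-\theta s}/(1-\beta^2)$.*

Adding the far and near pairs gives, for $c>e$,
$$E[Z(P)Z(P^s)]\ \longrightarrow\ E[W^2]+\frac{\zeta}{1-\beta^2}\,e^{-\theta s}. \tag{10}$$

We now derive the corresponding formula for consistency. Let $Q$ be a product of $\mathrm{Po}(2cs)$ independent copies of $1-\xi$, independent of the cycle components.

**Proposition 4.** *Let $c>e$. For every local predictor $g$,*
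$$E[g(P)f(P)f(P^s)]\ \longrightarrow\ E[g\,e^{-\Lambda(2-Q)}].$$

*Proof.* We prove the statement for all bounded functions $g$ of $G_R$, with $Q$ realised on $\mathcal G$ in Step 2. We may assume $0\le g\le1$.

*Step 1: cluster sizes are local.* For $x\in\mathcal U$, let $b_r(x)$ count the members of $\mathcal U$ within distance $r$ of $x$. Suppose one of them differs from $x$ on the set $X$. By (1), every atom of $X$ has an input in $X$ or is the tail of a marked arc. Following inputs, we reach a marked arc or a cycle of length at most $r$ in fewer than $r$ steps.

Whether flipping $X$ gives an answer set on a given side depends only on the equations at $X$, at its readers and at the tails of marked arcs. So $b_r(x)$ is a function of $G_{r+1}$ labelled by $x$. Put
$$N_k=\frac1{k!}\sum_{\text{far }(x^1,\dots,x^k)\in\mathcal U^k}\ \prod_i\frac1{b_r(x^i)},\qquad N_0=1.$$
Summing Proposition 2 over the choices of sides gives
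$$E[gN_k]\to\frac{E[gL_r^k]}{k!},\qquad L_r=W\sum_{\text{sides}}\langle1/b_r\rangle\le2W. \tag{11}$$

*Step 2: the limit $r\to\infty$.* On $\mathcal G$, $b_r(x)$ increases to the number of solutions, on either side, at finite distance from $x$. This number is $b(x)(1+\chi(x))$. Here $\chi$ indicates that every marked component has a solution for the other side at finite distance. Such a solution is unique, since these components are acyclic.

Consider a marked arc $a\to b$, and define $y_v$ from the child inputs of $v$ as before. Changing sides changes $x_a$ iff $y_a=y_b=1$. A child reader $v$ of a changed vertex changes iff $y_v=1$, and no other vertex changes.

Given $\mathcal G$, these $y_v$ are independent Bernoulli$(m_v)$ variables on either side. The corresponding $m_v$ are independent copies of $m$, independent of the tree of readers. So the conditional probability of an infinite change is a copy of $\xi$.

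Thus $Q=\langle\chi\rangle$ is the same on both sides and has the stated law. Each side contributes $\langle1/b\rangle(1-Q/2)$ to the sum in (11). Hence $L_r$ converges in every $L^k$ to $L=\Lambda(2-Q)$.

*Step 3: inclusion–exclusion.* Let $\mathcal E_r$ be the event that every near pair in $\mathcal U$ has distance at most $r$. On $\mathcal E_r$, for large $n$, nearness is an equivalence relation. If it has $N$ classes, then $N_k=\binom Nk$. The Bonferroni inequalities give
$$\Big|f(P)f(P^s)-\sum_{k<K}(-1)^kN_k\Big|\le N_K\qquad\text{on }\mathcal E_r.$$

By Proposition 3, $\limsup_n\Pr(\mathcal E_r^c)\to0$ as $r\to\infty$. A further member of $\mathcal U$ is either far from a whole tuple or near one of its members. Propositions 2 and 3 therefore give $E[N_k|\mathcal U|]\le C_k$, uniformly in $r$. For every $M$,
$$E[N_k\mathbf 1_{\mathcal E_r^c}]\le M^k\Pr(\mathcal E_r^c)+C_k/M.$$
So the complement of $\mathcal E_r$ is negligible. Let $n\to\infty$ and then $r\to\infty$, and use the Taylor remainder of $e^{-L}$. We obtain
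$$\limsup_n\big|E[gf(P)f(P^s)]-E[ge^{-L}]\big|\le\frac{2E[gL^K]}{K!}. \tag{12}$$

*Step 4: truncation.* Given $\varepsilon>0$, choose $M$ with $\Pr(L>M)<\varepsilon$, and then $K$ with $M^K/K!<\varepsilon$. The finite parts $G_R$ together determine $L$, and $L^K$ is integrable. So we can approximate $\{L\le M\}$ by an event $B$, determined by some $G_R$, with
$$\Pr(B^c)<2\varepsilon,\qquad E[\mathbf 1_BL^K]/K!<2\varepsilon.$$
Applying (12) to $g\mathbf 1_B$ bounds the error for $g$ by $6\varepsilon$. ∎

Expanding $e^{\Lambda Q}$ and using $E[Q^j]=e^{-s\theta_j}$, we get
$$E[f(P)f(P^s)]\ \longrightarrow\ \sum_{j\ge0}w_je^{-s\theta_j}. \tag{13}$$
The case $s=0$ of Proposition 4 gives
$$E[gf]\to E[ge^{-\Lambda}]\qquad\text{for every local predictor }g. \tag{14}$$

### 3.3 Proofs of the theorems

*Proof of Theorem 1.* By (10) at $s=0$, the ratio $E[Z]^2/E[Z^2]$ is bounded away from zero, and hence so is $\Pr(Z>0)$. By (14), $\Lambda$ is not almost surely zero. So every $w_j$ is positive.

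Equations (10) and (13) hold for all $s\ge0$. By (3) and the continuity theorem for Laplace transforms, we have the weak limits
$$\varsigma_f\to\sum_{j\ge0}w_j\,\delta_{\theta_j},\qquad\varsigma_Z\to E[W^2]\,\delta_0+\frac{\zeta}{1-\beta^2}\,\delta_\theta,$$
where $\delta_u$ is a unit mass at $u$. This proves parts 1 and 2 for $\delta>0$. By monotonicity in the degree, it also gives the lower bounds for $\delta=0$.

For a local predictor $g$, equations (14) and (10) and Proposition 2 give
$$E[(f-g)^2]\to\sum_{j\ge1}w_j+E[(e^{-\Lambda}-g)^2],$$
$$E[(Z-g)^2]\to\frac{\zeta}{1-\beta^2}+E[(W-g)^2].$$
Both $\Lambda$ and $W$ are functions of the cycle components. By martingale convergence, the last term in each line can be made arbitrarily small. This proves part 3. Also $\operatorname{err}(g,D_n)\to0$, by Proposition 1 and (16) below. This gives the upper bounds for $\delta=0$.

For part 4, let $X$ be the number of changed rules. When $X\le1$, the indicator of $f(P)\ne f(P^s)$ equals the number of changed rules that are pivotal for $f$ at $P$. A rule of probability $p$ changes with probability $2p(1-p)(1-e^{-s/n})$, independently of whether it is pivotal. Since $E[X\mathbf 1_{X\ge2}]=O(s^2)$ uniformly in $n$,
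$$\Pr\big(f(P)\ne f(P^s)\big)=\frac{2s\operatorname{sens}(f)}n+O(s^2)+o(1). \tag{15}$$
By (13), the left side tends to $2\sum_jw_j(1-e^{-s\theta_j})$. Divide by $2s$ and let $s\to0$. ∎

*Proof of Theorem 2.* (1) Let $c<e$. All pairs are near, so $E[Z^2]\to\zeta/(1-\lambda^2)$. By (7) this equals $E[W^2]$. Proposition 2 now gives $E[(Z-g)^2]\to E[(W-g)^2]$ for local $g$, and this can be made arbitrarily small. As $Z$ is an integer, the test $g<1/2$ differs from $f$ with probability at most $4E[(Z-g)^2]$.

Let $c=e$. For odd $\ell\ge3$, the number of $\ell$-cycles with $z_C=0$ is Poisson with mean $1/\ell$. Choose $R$ with $\Pr(W_R>0)<\varepsilon$. Approximate $\{W_R=0\}$ by an event $B$, determined by finite neighbourhoods of the cycles of length at most $R$, such that $\Pr(B^c)<2\varepsilon$ and $E[W_R\mathbf 1_B]<\varepsilon$. Proposition 2 and the martingale property give
$$\Pr(Z>0)\le\Pr(B^c)+E[Z\mathbf 1_B]\le3\varepsilon+o(1).$$
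So a constant predictor suffices in this case.

By tightness, the predictor may be taken to accept only finitely many types of $H_R$. It is then a disjunction over embedded copies of these types. Each disjunct prescribes some rule indicators and has one clause forbidding each other short cycle. This is a depth-three circuit of polynomial size. The remaining claims follow from Proposition 1, (15) and (16).

(2) Let $\pi_R=E[e^{-\Lambda}\mid H_R]$, computed in $\mathcal G$ and used as a local predictor. Put $h=f-\pi_R$ and $\bar h(P)=E[h(P^s)\mid P]$. By (16) and the exchangeability of $P$ and $P^s$,
$$E[g_nh]=E[g_n\bar h]+o(1).$$
By (13), (14) and the bounded sensitivity of $\pi_R$,
$$E[\bar h^2]=E[h(P)h(P^{2s})]\to\sum_{j\ge0}w_je^{-2s\theta_j}-E[\pi_R^2].$$
As $s\to\infty$, the right side tends to $\varepsilon_R^2:=E[(e^{-\Lambda}-\pi_R)^2]$. Hence $\limsup|E[g_nh]|\le\varepsilon_R$, and
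$$\Pr(g_n\ne f)=E[f+g_n-2fg_n]\ge E[\min(\pi_R,1-\pi_R)]-2\varepsilon_R-o(1).$$
Let $R\to\infty$. By (14), the predictors $\mathbf 1[\pi_R>1/2]$ approach the resulting bound.

(3) Let $p_n$ be the probability in question. By (3), the event holds for both $P$ and $P^s$ with probability at least $p_n^2$. By (16), the expected distance between the two outputs is $o(n)$. So, apart from an event of probability $o(1)$, two successes give a near pair of answer sets. Proposition 3 yields
$$\limsup p_n^2\le\zeta e^{-\theta s}/(1-\beta^2).$$
Let $s\to\infty$. ∎

## 4 The Easy-Hard-Easy Curve

The following values are evaluations of (2). They do not depend on $c_2$.

| $c$ | $\le e$ | 3 | 5 | 10 | 11.8 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $\theta$ | 0 | 0.069 | 0.316 | 0.433 | 0.437 | 0.411 | 0.220 | 0.055 |

For $c>e$, differentiating $\ln\beta-\beta=\ln\lambda-\lambda$ gives
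$$\frac{d\ln\theta}{d\lambda}=\frac1{\lambda(1-\beta)}-1.$$
The product $\lambda(1-\beta)$ increases from $0$ to $\infty$. So $\theta$ has a single maximum, where $\lambda(1-\beta)=1$, which is at $c\approx11.8$. At the two ends,
$$\theta\sim\frac{2(c-e)}{e^2}\quad(c\downarrow e),\qquad\theta\sim\frac{2\ln^2c}{c}\quad(c\to\infty).$$

The factorisation $\theta=2c\rho^2(1-\beta/\lambda)$ explains this shape. The factor $2c\rho^2$ is the rate at which changed rules disturb a given answer set, and it decreases for $c>e$. The factor $1-\beta/\lambda$ is the probability that a disturbance has no finite repair, and it increases.

## 5 Conclusion

The linear model has a phase transition at $c=e$ for polynomial degree, sensitivity and bounded-depth circuits. Above it, consistency splits into a part visible on short cycles and a part that a bounded number of rule changes re-randomises. The Fourier weight of the second part begins at degree $(\theta(c)+o(1))n$.

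Two questions remain. The first is whether the running-time exponents of actual solvers are quantitatively related to $\theta$. The second is whether a similar spectrum occurs when rules have positive bodies, where answer sets are no longer characterised by local equations.

## Appendix

### A.1 Basics of Fourier analysis and probability

We use the following facts (O'Donnell 2014). Every $h$ has an orthogonal decomposition $\sum_Bh_B$ over sets $B$ of rules. Its spectral measure is $\varsigma_h=\sum_BE[h_B^2]\,\delta_{|B|/n}$. Its total influence is
$$I(h)=\sum_B|B|\,E[h_B^2]=\sum_iE[\operatorname{Var}_ih],$$
where $\operatorname{Var}_i$ is the variance over the $i$th rule indicator. For bounded $h$ we have $I(h)=O(\operatorname{sens}(h))$. For Boolean $h$ we have $I(h)=(1+o(1))\operatorname{sens}(h)$. From (3),
$$\operatorname{err}(h,D)\le\frac{I(h)}D,\qquad E[(h(P)-h(P^s))^2]\le\frac{2sI(h)}n. \tag{16}$$

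Let $\mathrm{Mu}_n(\nu;\pi)$ be the probability that $n$ independent samples from a law $\pi$ on $q$ symbols have empirical law $\nu$. Pinsker's inequality gives
$$\mathrm{Mu}_n(\nu;\pi)\le\exp(-n\|\nu-\pi\|_1^2/2). \tag{17}$$
If all entries of $\nu$ are bounded away from zero, Stirling's formula supplies an extra factor $O(n^{-(q-1)/2})$.

### A.2 Proof for Section 2

*Proof of Proposition 1.* Deleting an arc outside $H_R$ does not change $H_R$. Counting cycles with attached paths shows that $H_R$ has $O(1)$ arcs in expectation.

For a monotone function, let rule $i$ have probability $p_i$ and be pivotal with probability $t_i$. The degree-one Fourier coefficients are $\pm t_i\sqrt{p_i(1-p_i)}$. By Cauchy–Schwarz, $\sum_ip_it_i=O(\sqrt n)$.

For circuits we use the theorem of Boppana (1997): under the uniform distribution, a circuit of depth $d+1$ and size $S'$ has total influence $O(\log S')^d$. Round the rule probabilities to $\lceil6\log_2n\rceil$ binary digits, which changes the sensitivity by $o(1)$. Each rule indicator is then a function of a block of uniform bits, with a CNF and a DNF of polynomial size. Substituting and merging gates gives depth $d+1$ and size $S+n^{O(1)}$. By the Efron–Stein inequality within each block, the original total influence is at most that of the new circuit. ∎

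### A.3 Lemmas

Prescribe sides for $k$ vectors, and regard the vectors as one labelling $\sigma_a=(x_a^1,\dots,x_a^k)$. The labelling is *valid* if each vector is an answer set on its side. Its *type* $\nu$ is the empirical law of the labels.

We use the coordinates $\nu_J=\nu(\text{all entries in }J\text{ equal }1)$, for nonempty $J\subseteq\{1,\dots,k\}$. Define a map on laws by
$$\Phi(\nu)_J=\exp\Big(c\sum_{\emptyset\ne I\subseteq J}(-1)^{|I|}\nu_I\Big). \tag{18}$$

**Lemma 1.** *Uniformly in $\nu$, the expected number of valid labellings of type $\nu$ is*
$$e^{(c-c_2)(1-\nu(\mathbf 0))+o(1)}\;\mathrm{Mu}_n\big(\nu;\Phi_n(\nu)\big).$$
*Here $\Phi_n(\nu)=\Phi(\nu)+O(1/n)$ is the joint law, when $c_2=c$, of the $k$ right sides of (1) at one atom.*

*Proof.* Call the arcs leaving an atom, on both sides, its *row*. If $c_2=c$, the rows are independent and identically distributed, which gives the multinomial probability.

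The right sides indexed by $J$ all equal $1$ iff certain arcs are absent. Each atom whose label has a $1$ in $J$ contributes a factor $1-c/n+O(n^{-2})$ to the probability of this. Inclusion–exclusion gives (18).

The equations at $a$ hold iff they hold with its loop ignored, and there is no loop on any side on which $a$ has a value $1$. These two events are independent. So changing $c_2$ multiplies the probability by $1+(c-c_2)/n+O(n^{-2})$ for each atom with $\sigma_a\ne\mathbf 0$. ∎

There are polynomially many types. By (17), a closed set of types containing no fixed point of $\Phi$ therefore contributes an exponentially small amount.

**Lemma 2.** *Suppose $c>e$ or $k=1$. The only far fixed point of $\Phi$ is the law $\nu^*$ of $k$ bits that are independent Bernoulli$(m)$ given $m$. It has full support, and*
$$\det\big(\mathrm{Id}-\Phi'(\nu^*)\big)=\prod_{j=1}^k\big(1-(-1)^jc\mu_j\big)^{\binom kj}>0.$$
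*For every $c$ and $k$, two entries of a fixed point disagree with probability $0$ or $2(\lambda-\beta)/c$.*

*Proof.* By (4), $\nu_J^*=\mu_{|J|}$ is a fixed point. Its support is full by the remark after (5), or trivially if $k=1$.

At any fixed point, (18) gives $\nu_J=\rho$ for $|J|=1$. For $|J|=2$ it gives $c\nu_Je^{-c\nu_J}=\lambda e^{-\lambda}$, so $c\nu_J\in\{\lambda,\beta\}$. This proves the last assertion, and shows that far pairs have $c\nu_J=\beta$.

For larger $J$ in a far tuple we then have $c\nu_J\le\beta<1$. Both functions $te^{\pm t}$ are injective on $[0,1]$, so (18) determines $\nu_J$ by induction on $|J|$. Finally, $\Phi'(\nu^*)$ is triangular with diagonal entries $(-1)^{|J|}c\mu_{|J|}$. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2, fix labellings whose types tend to $\nu^*$, and condition on their validity. For $F$ as in Proposition 2, the conditional expectation of $F$ tends to $E[W_R^k\langle F\rangle]/E[W_R^k]$.*

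*Proof.* The rows remain independent. Row $a$ is conditioned on an event of probability $\nu^*(\sigma_a)+o(1)$, which is bounded below. So any $j$ prescribed arcs are present with at most $O(1)^j$ times their original probability. Counting paths and cycles shows that $G_R$ has bounded expected size. It also shows that, with high probability, each component is a single seed with trees attached.

Let $\Gamma$ be a labelled disjoint union of such components. Call its vertices of depth less than $R$ *interior*. Count the label-preserving embeddings under which the arcs at interior vertices are exactly those of $\Gamma$. We compare the expectation with that of the unlabelled count in the unconditioned model.

- Preserving labels multiplies the number of embeddings by $\prod_{a\in\Gamma}\nu^*(\sigma_a)+o(1)$.
- For $a\in\Gamma$, conditioning divides by $\nu^*(\sigma_a)+o(1)$. It also multiplies by the probability that the equations at $a$ hold, given the prescribed arcs. For interior $a$ this is $0$ or $1$. At depth $R$, the unprescribed arcs supply an independent vector factor $\tau$ with limiting law $\Phi(\nu^*)=\nu^*$.
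- For $a\notin\Gamma$ and interior $b$, the arc $a\to b$ has conditional probability
$$\frac cn\cdot\frac{\Pr(\tau(\mathbf 1-\sigma_b)=\sigma_a)}{\nu^*(\sigma_a)}+o(1/n),$$
with the product taken entrywise. These probabilities sum over $a$ to $c+o(1)$. Two such arcs in one row have probability $O(n^{-2})$. So excluding them costs $e^{-c}+o(1)$ per interior vertex, as in the unconditioned model.

The ratio therefore tends to the probability $\omega(\Gamma)$ that the labels solve the equations of $\Gamma$, given independent boundary factors of law $\nu^*$. This quantity is multiplicative over components, and overlapping copies contribute $o(1)$ to factorial moments. Hence the labelled components converge to a Poisson process, whose intensity is the original one multiplied by $\omega$.

By the description of $\nu^*$, $\omega$ is the average, over the boundary values $m_v$, of the product of the $k$ weights from Section 3.1. The same Poisson process is obtained by tilting $\mathcal G$ by $\prod_{|C|\le R}z_C^k$ and then drawing $k$ independent solutions. This is the assertion. ∎

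**Lemma 4.** *Let $c\ne e$ and $t\ge0$. For $i,j\ge0$ put*
$$p_{ij}=\frac{(\lambda j+t)^i(\lambda i+t)^j}{i!\,j!}\,e^{-\lambda(i+j)-2t}.$$
*Then $p_{ij}$ decays exponentially in $i+j$, and $\sum_{i,j}p_{ij}=e^{-2t(1-\beta/\lambda)}/(1-\beta^2)$.*

*Proof.* Let $t'=t\beta/\lambda$ and $\varphi(u)=e^{\beta(u-1)}$. Since $\lambda e^{-\lambda}=\beta e^{-\beta}$,
$$p_{ij}=e^{-2(t-t')}\,[u^iv^j]\ e^{t'(u+v-2)}\varphi(u)^j\varphi(v)^i.$$
As $\beta<1$, there is $r_0>1$ with $\varphi(r_0)<r_0$. Cauchy's estimate on $|u|=|v|=r_0$ gives the decay. Summing the two geometric series gives
$$\sum_{i,j}p_{ij}=\frac{e^{-2(t-t')}}{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{e^{t'(u+v-2)}\,du\,dv}{(u-\varphi(v))(v-\varphi(u))}.$$
The only enclosed pole in $u$ is $u=\varphi(v)$. By Rouché's theorem, $v-\varphi(\varphi(v))$ has exactly one enclosed zero. It is $v=1$, where the derivative is $1-\beta^2$. ∎

### A.4 Proofs for Section 3

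*Proof of Proposition 2.* By Lemmas 1 and 2, only types in a small neighbourhood of $\nu^*$ matter. There $\|\nu-\Phi(\nu)\|$ is at least a constant multiple of $\|\nu-\nu^*\|$. For $\nu=\nu^*+u/\sqrt n$ with $u$ bounded,
$$\sqrt n\,\big(\nu-\Phi_n(\nu)\big)=\big(\mathrm{Id}-\Phi'(\nu^*)\big)u+o(1).$$
Apply the local central limit theorem, with the refined form of (17) as a dominating bound. It gives
$$\sum_\nu\mathrm{Mu}_n\big(\nu;\Phi_n(\nu)\big)\to\frac1{\det(\mathrm{Id}-\Phi'(\nu^*))}.$$
Also $1-\nu^*(\mathbf 0)=-\sum_{j\ge1}\binom kj(-1)^j\mu_j$. So the expected number of far tuples tends to the product in (7), which is $\zeta$ when $k=1$.

Multiply this by the limit in Lemma 3. For $c=e$ the result is $E[W_R\langle F\rangle]$. For $c\ne e$, $W$ is $W_R$ times an independent factor coming from the longer cycles, so the result is $E[W^k\langle F\rangle]$. ∎

*Proof of Proposition 3.* Fix the sides. Put $t=sc\rho^2$ if the last two vectors are on different sides, and $t=0$ otherwise. By Lemma 2, the only relevant fixed point is $\nu^*$ with its last entry repeated. We may restrict to types within a small distance $\varepsilon$ of it.

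Suppose the last two entries are $10$ at $i$ atoms, $01$ at $j$ atoms and $11$ at $l$ atoms. Under $\Phi_n(\nu)$, these entries are $10$ with probability
$$(1-c/n)^{l+i}\big(1-(1-c/n)^j(1-p')^l\big)=(1+O(\varepsilon))\frac{\lambda j+t}n.$$
Here $p'=(1-e^{-s/n})c/n$ for different sides, and $p'=0$ otherwise. The same holds for $01$, with $i$ and $j$ exchanged. So $n$ samples contain exactly $i$ labels ending in $10$ and $j$ ending in $01$ with probability at most
$$e^{O(\varepsilon)(i+j+1)}p_{ij}. \tag{19}$$

There are at most $(i+j+1)^{2^k}$ ways to choose the counts of the full labels at these atoms. Fix one, and let $\bar\nu$ be the type of the other $n-i-j$ atoms, viewed as a law on $\{0,1\}^k$.

Given that its last two entries agree, a sample has law $\Psi(\bar\nu)+O(1/n)$. Here $\Psi$ is within $O(\varepsilon)$, in the $C^1$ norm, of the map (18) for $k$ vectors. By Lemma 2, $\mathrm{Id}-\Psi$ is uniformly bi-Lipschitz near $\nu^*$. The refined form of (17) then shows that the conditional multinomial probabilities sum over $\bar\nu$ to $O(1)$, uniformly in the fixed counts.

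The total contribution of $(i,j)$ is therefore at most
$$O(1)\,(i+j+1)^{2^k}e^{O(\varepsilon)(i+j+1)}p_{ij}.$$
For small $\varepsilon$, Lemma 4 shows that this decays exponentially in $i+j$. This proves both claims about $T_k$.

For the last claim, take $k=1$ and different sides, and fix $i$ and $j$. As in the proof of Proposition 2, the sum over $\bar\nu$ concentrates at $\nu^*$ and tends to $1/(1+\lambda)$. The probability bounded in (19) then tends to $p_{ij}$, and the prefactor in Lemma 1 tends to $e^{(c-c_2)\rho}$. So the contribution tends to $\zeta p_{ij}$. Dominated convergence and Lemma 4 finish the proof, since $2t(1-\beta/\lambda)=\theta s$. ∎
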